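# Design of experiments in networks: Reducing bias from nonlinear interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph cluster randomization is used to reduce bias when the outcome of one unit depends on the treatments of others. Eckles, Karrer and Ugander proved that it does so when outcomes are linear and increasing in the treatments. We remove linearity. Given upper and lower bounds on the effect of each peer, we find the exact worst-case change in bias from clustering, and the linear theorem is the case in which the bounds agree. Suppose that clusters are treated with probability one half and that outcomes are arbitrary increasing functions of a weighted exposure. Then clustering cannot increase bias if every unit has at least half of its exposure weight in its own cluster, and no smaller fraction suffices. We also characterize the monotone outcomes for which merging clusters never increases bias. Finally, we prove bias reduction for nonlinear peer dynamics, including the probit model that Eckles, Karrer and Ugander studied by simulation.

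## 1. Introduction

People connected in a network respond to one another, so a treatment given to one of them can change the outcomes of many. These responses are often far from linear. A user may ignore a product until enough friends adopt it, and be unmoved by further adoptions.

An experimenter deciding whether to treat all $N$ units wants the average treatment effect (ATE),

$$\tau=\frac1N\sum_i\,[m_i(\mathbf 1)-m_i(\mathbf 0)],$$

where $m_i(z)$ is the expected outcome of unit $i$ under the assignment $z\in\{0,1\}^N$. Comparing treated with control units gives a biased estimate, because each group is exposed to the other. Graph cluster randomization (Ugander et al., 2013) limits this exposure by assigning whole clusters of vertices together.

The basic guarantee for this design is Theorem 2.1 of Eckles, Karrer and Ugander (2014), hereafter EKU. If $m_i(z)=a_i+\sum_jB_{ij}z_j$ with $B_{ij}\ge0$, then cluster randomization has no more bias than independent assignment. EKU point out that the probit model in their own simulations falls outside this theorem.

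Nonlinearity matters because clustering does two things. It aligns a vertex with the peers in its own cluster, which helps. It also makes the remaining peers switch together, which has no effect on the mean of a linear outcome but can push a nonlinear one across a threshold. This paper weighs the second effect against the first.

Section 2 sets out the model and gives the general results. Section 3 applies them to the probit model. Longer proofs are in the Appendix.

We find that the answer depends on how much of a vertex's exposure its cluster contains. With treatment probability one half, and a response to exposure whose smallest and largest slopes have ratio $\rho$, the critical share is exactly $(1-\rho)/2$. It is zero for linear responses and one half for arbitrary increasing ones. For a guarantee that covers every clustering, the relevant condition is the sign of a third difference. Some condition is needed: in the probit model, clustering can turn a nearly unbiased experiment into one that misses half of the effect.

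### 1.1. Related work

Pouget-Abadie et al. (2018) use monotonicity to determine the sign of the bias, and then compare two clusterings experimentally. Brennan et al. (2022) and Viviano et al. (2023) show that the worst-case bias over Lipschitz exposure responses is proportional to the weight cut by the clustering. Those results compare suprema over a class, so they leave open which design has less bias for the response actually present. Our inequalities hold for each response in the class.

Other work changes the estimator (Eichhorn et al., 2024; Peng et al., 2025) or studies rates and minimax risk (Leung, 2022; Kandiros et al., 2026). Leung (2024) uses monotone couplings to compare exposure levels within one design. We know of no earlier sharp condition under which clustering has no more bias than independent assignment for every increasing exposure response.

Several of our tools are borrowed. The proof of Theorem 2.1 uses Kahane's contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4). Requiring a share of each vertex's neighbors to lie in its group is the cohesion condition of Morris (2000). Segal (2003) showed that third differences determine the gain from merging players in a cooperative game, and Theorem 2.4 is an analog for experiments. Passing signs of higher differences through a network by multilinear interpolation follows Chen et al. (2018) and Ressel (2021).

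## 2. Model of experiments in networks

### 2.1. Design: Treatment assignment

A clustering $C$ is a partition of the vertices, and $C(i)$ is the cluster containing $i$. Clusters are treated independently with probability $q\in(0,1)$, giving an assignment $Z$ that is independent of the outcome noise. The partition into singletons, written $\mathrm{ind}$, is independent assignment. A clustering $C'$ *refines* $C$ if each of its clusters lies inside a cluster of $C$.

### 2.2. Outcome generation

For a set $S$ of vertices, let $\Delta_Sm(z)$ be the value of $m$ with all coordinates in $S$ set to one, minus its value with all of them set to zero. Write $\Delta_j=\Delta_{\{j\}}$. The response $m_i$ is *monotone* if $\Delta_jm_i\ge0$ for all $j\ne i$. The direct effect may have either sign.

An *index response* has the form

$$m_i(z)=g_i\Big(z_i,\ \sum_{j\ne i}B_{ij}z_j\Big),\qquad B_{ij}\ge0, \tag{1}$$

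with $g_i$ nondecreasing in its second argument. The functions $g_i$ may be unknown and may differ across vertices, and every $B_{ij}$ may be positive. Examples include the linear model of EKU, weighted threshold rules, and any increasing transformation of a latent linear-in-means outcome with nonnegative coefficients.

We also consider binary behaviors that evolve in time. Let $W$ be a nonnegative matrix with zero diagonal and unit row sums. From a fixed initial state, vertices update conditionally independently, with

$$\Pr(Y_{i,t}=1\mid Y_{t-1})=p\big(z_i,(WY_{t-1})_i\big),\qquad m_i(z)=\mathrm E\,Y_{i,T}. \tag{2}$$

In EKU's probit model, $W$ averages over neighbors, $Y_0=0$, and $p(a,s)=\Phi(\alpha+\beta a+\gamma s)$.

### 2.3. Analysis and estimation

We use the same estimand as EKU, $\tau^C=N^{-1}\sum_i\tau_i^C$, where

$$\tau_i^C=\mathrm E[m_i(Z)\mid Z_i=1]-\mathrm E[m_i(Z)\mid Z_i=0].$$

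It is the expectation of $N^{-1}\sum_iY_i\{Z_i/q-(1-Z_i)/(1-q)\}$. Put

$$b_i(C)=m_i(\mathbf 1)-m_i(\mathbf 0)-\tau_i^C,\qquad b(C)=\frac1N\sum_ib_i(C).$$

For monotone responses every $b_i(C)$ is nonnegative, so $b(C)=|\tau^C-\tau|$ is the absolute bias. Inequalities for individual vertices can therefore be averaged to give inequalities for the absolute bias.

#### 2.3.1. Bias reduction through design

Our main result compares a clustering with any of its refinements, including independent assignment. We write $x_+=\max(x,0)$.

**Theorem 2.1.** *Let $C'$ refine $C$. Fix a vertex $i$, weights $B_{ij}\ge0$ and constants $0\le\ell\le L<\infty$, and set*

$$u=\sum_{j\in C(i)\setminus C'(i)}B_{ij},\qquad v=\sum_{j\notin C(i)}B_{ij}.$$

*(a) If $\ell B_{ij}\le\Delta_jm_i\le LB_{ij}$ for all $j\ne i$, then for every $q$,*

$$b_i(C')-b_i(C)\ \ge\ \ell u-2q(1-q)(L-\ell)\,v.$$

*(b) If $q=1/2$ and $m_i$ has the form (1), with all difference quotients of $g_i(0,\cdot)$ and $g_i(1,\cdot)$ in $[\ell,L]$, then*

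$$b_i(C')-b_i(C)\ \ge\ \ell u-\tfrac12(L-\ell)(v-u)_+ .$$

*(c) Both bounds are sharp for all values of their parameters. For each, there is a sequence of populations satisfying its hypotheses, with $C'=\mathrm{ind}$ and the given $u,v$ at every vertex, along which $b(\mathrm{ind})-b(C)$ converges to the bound.*

*Proof.* (a) Draw $Z$ from $C$ and $Z'$ from $C'$ independently, each conditioned on $i$ being treated. Changing one coordinate at a time gives

$$m_i(Z)-m_i(Z')\ge\sum_{j\ne i}B_{ij}\big[\ell(Z_j-Z'_j)-(L-\ell)(Z'_j-Z_j)_+\big].$$

The bracket is zero for $j\in C'(i)$. Its mean is $\ell(1-q)$ for $j\in C(i)\setminus C'(i)$, and $-(L-\ell)q(1-q)$ for $j\notin C(i)$. So the treated mean rises by at least $\ell(1-q)u-(L-\ell)q(1-q)v$. In the same way, the control mean falls by at least $\ell qu-(L-\ell)q(1-q)v$. Adding these proves (a).

(b) Let $Z'$ be drawn from $C'$, and define

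$$O=\sum_{j\in C(i)\setminus C'(i)}B_{ij}(2Z'_j-1),\qquad R_c=\sum_{j\in c}B_{ij}(2Z'_j-1),\qquad w_c=\sum_{j\in c}B_{ij},$$

where $c$ ranges over the clusters of $C$ other than $C(i)$. Since $C'$ refines $C$ and $q=1/2$, the variables $O$ and $R_c$ are symmetric, mutually independent and independent of $Z_i'$. They satisfy $|O|\le u$ and $|R_c|\le w_c$. Put

$$S=O+\sum_cR_c,\qquad R^*=\sum_cw_c\varepsilon_c,$$

with independent uniform signs $\varepsilon_c$.

Given that $i$ is treated, its exposure is a constant plus $S/2$ under $C'$. Under $C$ it is distributed as the same constant plus $(u+R^*)/2$. The treated mean therefore rises by $\mathrm E\psi(u+R^*)-\mathrm E\psi(S)$, for a function $\psi$ with difference quotients in $[\ell/2,L/2]$. Reversing all signs shows that the control mean falls by an expression of the same form.

Let $M=\max(u,v)$. Lemma A.1 shows that $S$ is stochastically smaller than $M+R^*$. Couple $S$ and $R^*$ by applying their quantile functions to one uniform variable $\xi$, and let $D=S-R^*$. Then $D\le M$. Both laws are symmetric, so replacing $\xi$ by $1-\xi$ changes the sign of $D$ almost surely. Hence

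$$\mathrm ED=0,\qquad \mathrm E(D-u)_+\le(M-u)\Pr(D>0)\le\tfrac12(v-u)_+ .$$

The slope bounds give

$$\psi(u+R^*)-\psi(S)\ge\tfrac12\big[\ell(u-D)-(L-\ell)(D-u)_+\big].$$

Taking expectations and adding the two arms proves (b).

Part (c) is proved in Appendix A.2. ∎

Taking $\ell=L=1$ and $C'=\mathrm{ind}$ in (a) recovers EKU's theorem for every $q$ and every clustering, together with the exact size of its bias reduction. At the other extreme, (b) needs no slope bounds.

**Corollary 2.2.** *Let $q=1/2$ and let all responses have the form (1). If every vertex $i$ has at least half of the weight $\sum_{j\ne i}B_{ij}$ in its own cluster, then $b(C)\le b(\mathrm{ind})$. If the slopes lie in $[\ell,L]$ with $L>0$, the share $(1-\ell/L)/2$ suffices. Neither share can be lowered.*

*Proof.* The exposure takes finitely many values, so after linear interpolation any nondecreasing $g_i$ satisfies (b) with $\ell=0$ and some finite $L$. For $u+v>0$, the bound in (b) is nonnegative exactly when $u/(u+v)\ge(1-\ell/L)/2$. Part (c) shows that smaller shares fail. ∎

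The same argument ranks nested clusterings. For index responses with $q=1/2$, a coarsening cannot increase bias if it at least halves, for every vertex, the weight lying outside that vertex's cluster.

#### 2.3.2. Unequal treatment probabilities

A common special case of (1) is a *count response*, in which $B$ is the adjacency matrix of the network. Here we can find the critical share for every $q$. With general weights, equal treatment probabilities turn out to be essential.

**Theorem 2.3.** *(a) Let $m_i$ be a count response. If at least a fraction $\max(q,1-q)$ of the neighbors of $i$ lie in $C(i)$, then $b_i(C)\le b_i(\mathrm{ind})$.*

*(b) For every $q$, no smaller fraction suffices.*

*(c) If $q\ne1/2$, then for every $\sigma\in(0,1)$ there is an index response with a share $\sigma$ of its weight in $C(i)$ and $b_i(C)>b_i(\mathrm{ind})$.*

The proof is in Appendix A.3.

#### 2.3.3. Bias reduction for every clustering

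EKU's conclusion holds however poor the clustering is. We next identify the monotone responses for which every merger of clusters is safe. For this result, clusters may have different treatment probabilities in $(0,1)$. A *merger* replaces two clusters having the same probability by their union, with that probability.

**Theorem 2.4.** *Let $m_i$ be monotone. No merger, in any such design, increases $b_i$ if and only if*

$$\Delta_S\Delta_j\Delta_km_i\ge0\quad\text{for all }S\ni i\text{ and all distinct }j,k\notin S. \tag{3}$$

*Under (3), $b_i(C)\le b_i(C')$ for every $q$ whenever $C'$ refines $C$. Condition (3) holds if all third differences of $m_i$ in distinct coordinates are nonnegative.*

*Proof.* Merging $C(i)$ with another cluster $A$ changes $\tau_i$ by

$$(1-q)\,\mathrm E[\Delta_Am_i\mid Z_i=1]+q\,\mathrm E[\Delta_Am_i\mid Z_i=0]\ \ge0,$$

where $q$ is their common probability.

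Now merge two other clusters $A$ and $A'$. In the joint law of their assignments, this adds mass $q(1-q)$ to each of $(0,0)$ and $(1,1)$, and removes that mass from each of $(0,1)$ and $(1,0)$. So $\tau_i$ changes by

$$q(1-q)\,\mathrm E\,\Delta_{C(i)}\Delta_A\Delta_{A'}m_i(Z). \tag{4}$$

By telescoping, $\Delta_A\Delta_{A'}$ is a sum of differences $\Delta_j\Delta_k$ evaluated at suitable points, one for each $j\in A$ and $k\in A'$. Thus (3) makes (4) nonnegative.

Conversely, suppose (3) fails at $z$. Use $S$ as one cluster and singletons elsewhere, and merge $j$ with $k$. Let the probabilities of the remaining singletons approach their coordinates in $z$. Then (4) becomes negative.

The last two claims follow by merging repeatedly and by telescoping $\Delta_S$. ∎

The condition holds for every monotone quadratic response. It also passes from individual decision rules to the whole dynamic process.

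**Corollary 2.5.** *In model (2), let $p(a,s)=F(\alpha+\beta a+\gamma s)$ with $\beta,\gamma\ge0$ and $F\in C^3$. Suppose that on $[\alpha,\alpha+\beta+\gamma]$ we have $F'\ge0$ and $F'''\ge0$, and that $F''$ does not change sign. Then $b(C)\le b(C')$ for every $W$, $T$ and $q$, whenever $C'$ refines $C$.*

The proof is in Appendix A.4. For the probit link the hypothesis holds if $\alpha+\beta+\gamma\le-1$ or $\alpha\ge1$. For $F(x)=1-e^{-x}$ with $\alpha\ge0$, it holds for peer effects of any strength.

Theorem 2.4 also covers cascades run to completion. Chen (2026, Theorem 1) proves the following for the general threshold model on any finite directed graph. If every local activation function has nonnegative first, nonpositive second and nonnegative third differences, then so does every activation probability, as a function of the seed set. If seeds are drawn independently and treatment raises the chance of being a seed, these signs carry over to $m_i$, and (3) holds.

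#### 2.3.4. Dynamics with S-shaped responses

When the response passes through an inflection point, (3) can fail. The loss can still be bounded through the curvature of $p$. Suppose $p$ is twice continuously differentiable in $s$ and that, for $s\in[0,1]$ and $a\in\{0,1\}$,

$$0\le\delta_0\le p(1,s)-p(0,s)\le\delta,\qquad 0\le\lambda_a\le\partial_sp(a,s)\le\lambda .$$

Let $\kappa$ be the length of an interval containing zero and all values of $\partial_s^2p$. Let $\nu$ be the length of an interval containing zero and all values of $\partial_sp(1,s)-\partial_sp(0,s)$. Define $x_r=\delta\sum_{h=0}^{r-1}\lambda^h$, with $x_0=0$, and

$$\begin{aligned}\Lambda_T(v)={}&\kappa\big[vx_{T-1}^2+(1-v)\lambda^2x_{T-2}^2\big]+\lambda\big[\kappa x_{T-2}^2+2\nu vx_{T-2}\big]\\&+\sum_{r=2}^{T-2}\lambda^r\big[\kappa x_{T-1-r}^2+2\nu x_{T-1-r}\big].\end{aligned}$$

**Theorem 2.6.** *Let $\Gamma=\delta_0[(1-q)\lambda_1+q\lambda_0]$, and let $\bar v=N^{-1}\sum_i\sum_{j\notin C(i)}W_{ij}$. In model (2), for every $W$, $C$, $q$ and $T\ge2$,*

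$$b(\mathrm{ind})-b(C)\ \ge\ \Gamma(1-\bar v)-\tfrac12q(1-q)\Lambda_T(\bar v).$$

The proof is in Appendix A.4. The network enters this bound only through $1-\bar v$, the average share of neighbors in a vertex's own cluster, which is known before the experiment is run.

## 3. The probit model

Throughout this section $q=1/2$ and the graph has no isolated vertices.

### 3.1. Arbitrary parameters

At $T=2$ with $\beta,\gamma\ge0$, the probit model gives a count response, since $m_i$ is symmetric and nondecreasing in the treatments of the neighbors. By Theorem 2.3, clustering cannot increase bias if every vertex has at least half of its neighbors in its own cluster.

Below one half, clustering can be harmful at every fixed $T\ge2$. Take regular graphs with two equal clusters, degree proportional to $N$, and own-cluster fractions tending to $\sigma<1/2$. Choose an irrational $\theta\in(1/2,1-\sigma)$, and set $\beta=\gamma=K$ and $\alpha=-K\theta$. On each graph, as $K\to\infty$, a vertex becomes active exactly when it is treated or more than a fraction $\theta$ of its neighbors were active. In this limit $\tau=1$.

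Under independent assignment, Hoeffding's inequality and a union bound show that, with probability tending to one, no control vertex ever activates. Hence $b(\mathrm{ind})\to0$. Under clustering, a control cluster activates whenever the other cluster is treated, so $b(C)\to1/2$.

### 3.2. The simulated parameters

EKU simulate $\alpha=-1.5$, with $\beta$ and $\gamma$ in $\{0,0.25,0.5,0.75,1\}$ and $T\in\{3,10\}$. The next result covers all of these values, on any graph.

**Corollary 3.1.** *Let $\alpha=-1.5$, $\beta\in\{0,0.25,0.5,0.75,1\}$ and $\gamma\in[0,1]$. Then $b(C)\le b(\mathrm{ind})$ if either $1-\bar v\ge0.35$ and $T\le3$, or $1-\bar v\ge0.7$ and $T$ is arbitrary. The inequality is strict if $\beta\gamma>0$ and $T\ge2$.*

*Proof.* If $\beta\gamma=0$ or $T=1$, both biases vanish. For $\gamma=1$, with $\varphi=\Phi'$, we may take

$$\delta_0=\Phi(\beta-1.5)-\Phi(-1.5),\qquad \delta=\Phi(\beta-0.5)-\Phi(-0.5),$$

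$$\lambda_0=\varphi(1.5),\qquad\lambda_1=\varphi(1.5-\beta),\qquad\lambda=0.4,$$

$$\kappa=\varphi(1)+(\beta-0.5)_+\,\varphi(\beta-0.5),\qquad\nu=\beta\varphi(1).$$

The function $\Lambda_T(v)$ is nondecreasing in $T$ and in $v$. Substitution, using $x_r\le\delta/0.6$ for the second formula, gives

$$\Lambda_3(0.65)=1.73\kappa\delta^2+0.52\nu\delta,\qquad \sup_T\Lambda_T(0.3)\le3\kappa\delta^2+1.29\nu\delta .$$

In the table, the columns involving $\Gamma$ are lower bounds, and those for $\delta$, $\kappa$, $\nu$ and $\Lambda$ are upper bounds.

| $\beta$ | $\delta$ | $\kappa$ | $\nu$ | $0.35\,\Gamma$ | $\Lambda_3(0.65)/8$ | $0.7\,\Gamma$ | $\sup_T\Lambda_T(0.3)/8$ |
|---|---|---|---|---|---|---|---|
| 0.25 | 0.093 | 0.242 | 0.061 | 0.0020 | 0.0009 | 0.0041 | 0.0018 |
| 0.50 | 0.192 | 0.242 | 0.121 | 0.0058 | 0.0035 | 0.0117 | 0.0071 |
| 0.75 | 0.291 | 0.339 | 0.182 | 0.0119 | 0.0097 | 0.0238 | 0.0194 |
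| 1.00 | 0.383 | 0.419 | 0.242 | 0.0202 | 0.0194 | 0.0405 | 0.0380 |

In each row the gain in Theorem 2.6 exceeds the loss. For $0<\gamma<1$, keep $\delta_0$ and $\delta$, multiply $\lambda_0,\lambda_1,\lambda,\nu$ by $\gamma$, and multiply $\kappa$ by $\gamma^2$. The gain is then multiplied by $\gamma$ and the loss by at most $\gamma^2$. ∎

For example, on the ring lattice of degree ten used by EKU, arcs of $n\ge5$ vertices give $1-\bar v=1-3/n$. Arcs of ten vertices therefore suffice at every horizon.

## 4. Discussion

Linearity in EKU's theorem can be replaced by a condition on the clustering or by a condition on the response. For index responses with equal treatment probabilities, the condition on the clustering is a majority rule, and it relaxes continuously to nothing as the response becomes linear. For count responses, the rule can be checked from the graph alone.

Some questions remain. Our results concern bias, and the added variance from clustering must still be weighed against it. For index responses with $q\ne1/2$, we have not found the exact analog of Theorem 2.1(b). The shares $0.35$ and $0.7$ in Corollary 3.1 are sufficient, and we do not claim they are sharp. We also do not know whether the majority rule suffices in the probit model for all parameters when $T\ge3$.

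## Appendix A

### A.1. Comparing exposures

**Lemma A.1.** *Let $O,R_1,\dots,R_k$ be independent symmetric variables with $|O|\le u$ and $|R_c|\le w_c$. Put $v=\sum_cw_c$, $R=\sum_cR_c$, $M=\max(u,v)$ and $R^*=\sum_cw_c\varepsilon_c$, where the $\varepsilon_c$ are independent uniform signs. Then for all $t$,*

$$\Pr(O+R>t)\le\Pr(M+R^*>t).$$

*Proof.* We first recall the proof of Kahane's inequality,

$$\Pr(R>s)\le2\Pr(R^*>s),\qquad s\ge0. \tag{5}$$

Conditional on the $|R_c|$, the variable $R$ has the law of $\sum_ca_cw_c\varepsilon_c$ for some $a_c\in[0,1]$. Relabel so that $a_1\ge\dots\ge a_k$, and put $a_{k+1}=0$ and $T_r=\sum_{c\le r}w_c\varepsilon_c$. The sum equals $\sum_r(a_r-a_{r+1})T_r$, so it exceeds $s$ only if $\max_rT_r>s$. By Lévy's reflection inequality, this has probability at most $2\Pr(T_k>s)$, which proves (5).

If $t<0$, the lemma holds because $M+R^*\ge0$. If $0\le t<M$, symmetry gives

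$$\Pr(O+R>t)\le\tfrac12\le\Pr(R^*\ge0)\le\Pr(M+R^*>t).$$

If $t\ge M$, the event $O+R>t$ forces both $O>t-v\ge0$ and $R>t-u\ge t-M$. By independence and (5), its probability is at most

$$\tfrac12\Pr(R>t-M)\le\Pr(R^*>t-M).\qquad∎$$

### A.2. Sharpness of Theorem 2.1

Take two clusters of size $n$. Let $B_{ij}=u/(n-1)$ for distinct vertices in the same cluster, and $B_{ij}=v/n$ across clusters. Put $s_i=\sum_{j\ne i}B_{ij}z_j$ and

$$m_i(z)=hz_i+\ell s_i-(L-\ell)\big[z_i(\theta-y_i)_+-(1-z_i)(y_i-\theta)_+\big],$$

where $h=(L-\ell)(u+v)$. For part (a), let $y_i$ be the part of $s_i$ that comes from the other cluster, and let $\theta=qv$. For part (b), let $y_i=s_i$ and $\theta=(u+v)/2$. In each case the hypotheses hold, and $m_i$ is also nondecreasing in $z_i$.

Under independent assignment, $y_i\to\theta$ in mean as $n\to\infty$, so $\tau_i^{\mathrm{ind}}\to h$. Under clustering,

$$\tau_i^C=h+\ell u-(L-\ell)\big\{\mathrm E[(\theta-y_i)_+\mid Z_i=1]+\mathrm E[(y_i-\theta)_+\mid Z_i=0]\big\}.$$

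Each expectation equals $q(1-q)v$ in (a), and $(v-u)_+/4$ in (b). This proves (c). Disjoint copies give the same result with arbitrarily many clusters. ∎

### A.3. Proof of Theorem 2.3

Let $r=\min(q,1-q)$. We first show that, for an integer $w\ge1$ and $n=\lfloor w/r\rfloor\ge2w$,

$$\Pr(\mathrm{Bin}(n,\pi)\ge w)\ge\pi\qquad\text{for }\pi\in\{r,1-r\}. \tag{6}$$

For $\pi=r$, let $P_k$ be the binomial probabilities and put $n'=n+1-w\ge w$. Since $r>w/(n+1)$,

$$h_k:=\frac{P_k}{P_{k-1}}\ge\frac{(n+1-k)\,w}{k\,n'} .$$

So $h_w\ge1$, and for $1\le l<w$,

$$h_{w+l}\,h_{w-l}\ge\frac{1-l^2/n'^2}{1-l^2/w^2}\ge1 .$$

Multiplying gives $P_{w+l}\ge P_{w-1-l}$ for $0\le l<w$. The probability in (6) is therefore at least $1/2\ge r$.

For $\pi=1-r$, it suffices to treat $2w-1$ trials. Then $P_{w+l}/P_{w-1-l}=(\pi/(1-\pi))^{2l+1}\ge\pi/(1-\pi)$, and summing over $l$ gives (6).

(a) Let $i$ have degree $k_i$, with $w_c$ neighbors in each other cluster $c$. By hypothesis $\sum_c\lfloor w_c/r\rfloor\le k_i$. Apply (6) to disjoint blocks of trials. It follows that $\mathrm{Bin}(k_i,\pi)$ stochastically dominates $\sum_cw_cX_c$, where the $X_c$ are independent Bernoulli$(\pi)$ variables.

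With $\pi=q$, this says that a control vertex has stochastically fewer treated neighbors under $C$ than under $\mathrm{ind}$. With $\pi=1-q$, it says that a treated vertex has stochastically fewer control neighbors. Since $g_i$ is nondecreasing in the count, $\tau_i^C\ge\tau_i^{\mathrm{ind}}$.

(b) Replacing $m_i(z)$ by $-m_i(\mathbf 1-z)$ and $q$ by $1-q$ preserves monotonicity and all biases. So here and in (c) we may assume $q\le1/2$. Given $\sigma<1-q$, choose $\theta\in(q,1-\sigma)$ and let

$$m_i(z)=z_i+(1-z_i)\,\mathbf 1\{s_i>\theta\}, \tag{7}$$

where $s_i$ is the fraction of treated neighbors. Take regular graphs with two equal clusters, growing degree, and own-cluster fractions tending to $\sigma$. Then $b(\mathrm{ind})\to0$, while $b(C)=q$ for all large graphs in the sequence.

(c) Let $q<1/2$. By the central limit theorem, there is a $k$ with $\Pr(\mathrm{Bin}(k,q)>kq)>q$. Give $i$ a single peer of weight $\sigma$ in its own cluster. Divide the remaining weight $v=1-\sigma$ equally among $k$ other clusters of $n$ vertices each.

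Use (7), with $s_i$ the weighted exposure. Choose $\theta>qv$ below the smallest multiple of $v/k$ that exceeds $qv$. Then

$$b_i(C)=\Pr(\mathrm{Bin}(k,q)>kq)>q$$

for every $n$. Under independent assignment, the exposure from outside $C(i)$ tends to $qv<\theta$ in probability. Hence $b_i(\mathrm{ind})\le q+o(1)$. ∎

### A.4. Bias reduction under dynamics

Both proofs use one recursion. Extend $p(a,s)$ smoothly to $a\in[0,1]$, with values in $[0,1]$, and define $\Psi$ on $[0,1]^{2N}$ by

$$\Psi(z,y)=\big(z,\ (p(z_l,(Wy)_l))_{l=1}^N\big).$$

Let $\mathcal If$ be the multilinear function that agrees with $f$ at the corners of the cube. Set

$$f_T(z,y)=y_i,\qquad f_{t-1}=\mathcal I(f_t\circ\Psi).$$

By conditional independence and multilinearity, $f_t(z,y)=\mathrm E[Y_{i,T}\mid Y_t=y]$ at the corners. In particular $m_i(z)=f_0(z,Y_0)$.

A partial derivative of $\mathcal If$ in distinct variables is an average of the corresponding differences of $f$ at corners. Each of these is in turn an average of the same derivative of $f$. So $\mathcal I$ preserves constant upper and lower bounds on such derivatives. Derivatives of $\mathcal If$ in a repeated variable vanish.

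*Proof of Corollary 2.5.* Extend $p$ by its formula, and suppose first that $F''\ge0$. Every component of $\Psi$ has nonnegative partial derivatives of orders one, two and three. This property is preserved by composition, by the chain rule, and it is preserved by $\mathcal I$. It therefore holds for $f_0$, and Theorem 2.4 applies.

If $F''\le0$, exchange zeros and ones in both treatments and behaviors. The resulting model has link $1-F(-x)$ and intercept $-(\alpha+\beta+\gamma)$, so it falls under the first case. Its response is $1-m_i(\mathbf 1-z)$, and this transformation preserves the signs of first and third differences. ∎

*Proof of Theorem 2.6.* Fix $i$, and put $K=C(i)$ and $v=\sum_{j\notin K}W_{ij}$. We pass from $\mathrm{ind}$ to $C$ by forming $K$ first and the other clusters afterwards.

*Forming $K$.* Generate the behaviors under different assignments from common uniform variables. They are then nondecreasing in $z$. Switching $z_j$ from zero to one, for $j\ne i$, raises $\mathrm EY_{j,T-1}$ by at least $\delta_0$ and lowers no behavior. Hence

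$$\Delta_jm_i(z)\ge\delta_0\lambda_{z_i}W_{ij}.$$

Forming $K$ switches each of its other members on with probability $1-q$ when $i$ is treated, and off with probability $q$ when $i$ is in control. So $\tau_i$ rises by at least $\Gamma(1-v)$.

*Bounding second differences.* Extend $p$ linearly in $a$. Write the intervals defining $\kappa$ and $\nu$ as $[-\kappa^-,\kappa^+]$ and $[-\nu^-,\nu^+]$. All matrix inequalities below are entrywise. The Jacobian of $\Psi$ lies between $0$ and

$$J=\begin{pmatrix}I&0\\ \delta I&\lambda W\end{pmatrix}.$$

The Hessian of its $y_l$ component lies between $-H_l^-$ and $H_l^+$, where $H_l^\pm$ is the symmetric nonnegative matrix with quadratic form

$$(\zeta,\eta)\mapsto\kappa^\pm(W\eta)_l^2+2\nu^\pm\zeta_l(W\eta)_l .$$

Backward induction with the chain rule gives

$$0\le\partial_{y_l}f_t\le\lambda^{T-t}(W^{T-t})_{il},\qquad -G_t^-\le\nabla^2f_t\le G_t^+,$$

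where $G_T^\pm=0$ and

$$G_{t-1}^\pm=J^{\top}G_t^\pm J+\lambda^{T-t}\sum_l(W^{T-t})_{il}H_l^\pm .$$

Let $G=G_0^++G_0^-$. For distinct $j,k\notin K$, it follows that $\Delta_K\Delta_j\Delta_km_i\ge-G_{jk}$, where $j$ and $k$ index treatment coordinates.

*Forming the other clusters.* Apply (4) to each merger and telescope. Each unordered pair $\{j,k\}$ outside $K$ occurs at most once. So $\tau_i$ falls by at most $\frac12q(1-q)\,\omega^{\top}G\omega$, where $\omega=(\mathbf 1_{K^c},0)$.

We have $J^r\omega=(\mathbf 1_{K^c},\eta_r)$, where $\eta_0=0$ and $\eta_r=\delta\mathbf 1_{K^c}+\lambda W\eta_{r-1}$. The entries of $\eta_r$ lie in $[0,x_r]$. Unrolling the recursion for $G$ gives

$$\omega^{\top}G\omega=\sum_{t=2}^T\lambda^{T-t}\sum_l(W^{T-t})_{il}\Big[\kappa(W\eta_{t-1})_l^2+2\nu\,\mathbf 1\{l\notin K\}(W\eta_{t-1})_l\Big].$$

For $t=T$, only $l=i\in K$ appears, and

$$(W\eta_{T-1})_i\le\delta v+\lambda x_{T-2}=vx_{T-1}+(1-v)\lambda x_{T-2}.$$

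By convexity of the square, this term is at most the first term of $\Lambda_T(v)$. For $t=T-1$, the weights on $l\notin K$ sum to $v$, which gives the second term. For $t\le T-2$, the weights sum to one, which gives the remaining terms. Thus $\omega^{\top}G\omega\le\Lambda_T(v)$, and

$$b_i(\mathrm{ind})-b_i(C)\ge\Gamma(1-v)-\tfrac12q(1-q)\Lambda_T(v).$$

The right side is affine in $v$, so averaging over $i$ completes the proof. ∎
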